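# The Time Needed by Low Temperature Langevin Dynamics to Reach the Threshold Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellke proved that on any landscape on the $N$-dimensional sphere with three bounded derivatives, low temperature Langevin dynamics reaches the lowest energy of an approximate local maximum. On the clock of gradient flow, his bound on the time is $O(\beta)$. We show that the worst-case time has order $\log^2\beta$. More generally, if saddle points are only guaranteed $k\le cN$ unstable directions, it has order $\log^2(\beta N/k)$, provided $\beta$ lies between a large multiple of this quantity and $e^{cN}$. At zero temperature the theorem is false. We construct a smooth landscape on which randomly initialized gradient flow, with probability $1-e^{-cN}$, converges to a circle of saddle points having linearly many unstable directions. For pure $p$-spin glasses with even $p\ge4$ one logarithm suffices. As $N\to\infty$ and then $\beta\to\infty$, the time to reach an energy $E\in(-E_\infty,E_\infty)$ from the worst initialization is asymptotic to $\frac{\log\beta}{2p(E_\infty-E)}$.

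## 1 Introduction

Let $\mathcal S_N=\{x\in\mathbb R^N:|x|^2=N\}$. As in [Sel24], a function $H_N$ on the ball of radius $2\sqrt N$ is **$C$-bounded** if $\|\nabla^jH_N\|_{\rm op}\le CN^{1-j/2}$ on that ball for $0\le j\le3$. For $\beta\in(0,\infty]$ we consider the Langevin dynamics on $\mathcal S_N$ given by

$$
dx_t=\Big(\nabla_{\rm sp}H_N(x_t)-\frac{N-1}{2\beta N}\,x_t\Big)dt+\beta^{-1/2}P_{x_t}\,dB_t. \tag{1.1}
$$

Here $P_x$ projects onto $x^\perp$, $\nabla_{\rm sp}$ is the Riemannian gradient, and $B_t$ is a standard Brownian motion in $\mathbb R^N$. Time is scaled so that $\beta=\infty$ is gradient flow. Time $t$ in [Sel24] is time $\beta t$ in (1.1).

The motivating example is the pure $p$-spin Hamiltonian

$$
H_N(x)=N^{-(p-1)/2}\langle\mathbf G,x^{\otimes p}\rangle, \tag{1.2}
$$

where $\mathbf G$ has i.i.d. standard Gaussian entries. Cugliandolo and Kurchan [CK93] predicted that its low temperature dynamics stops at the threshold energy $E_\infty=2\sqrt{(p-1)/p}$. Their equations were established in [BDG06], and energy bounds were obtained in [BGJ20]; see [FZ23] for numerics at zero temperature. Sellke [Sel24] proved the prediction. His lower bound holds for every $C$-bounded function and every initialization: for large $\beta$, the dynamics reaches the lowest energy of an approximate local maximum within time $O(\beta)$, uniformly in $N$.

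**The Price of a Low Temperature.** The bound $O(\beta)$ diverges as the noise is removed, so it says nothing about gradient flow [Sel24, Remark 1.5]. We ask how much of this divergence is real.

There is a natural guess. Noise of size $\beta^{-1/2}$ leaves a hyperbolic saddle, or a finite chain of them, in time of order $\log\beta$ [Kif81, Bak11]. Randomly initialized gradient methods almost surely do not converge to a strict saddle point, even when critical points are not isolated [LSJR16, PP17]. One might therefore expect time $O(\log\beta)$ from the worst initialization, and no need for noise from a random one. We show that both expectations are false for general landscapes, and that the first is correct for even $p$-spin models.

### 1.1 Our Results

We let the number of unstable directions be a free parameter. Write $\lambda_1\ge\dots\ge\lambda_{N-1}$ for the eigenvalues of the Riemannian Hessian $\nabla^2_{\rm sp}H_N$ on the tangent space.

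**Definition 1.** A point $x\in\mathcal S_N$ is an **$(\varepsilon,k)$-approximate local maximum** if $|\nabla_{\rm sp}H_N(x)|\le\varepsilon\sqrt N$ and $\lambda_k(\nabla_{\rm sp}^2H_N(x))\le\varepsilon$. Let $E_*^{(\varepsilon,k)}$ be the minimum of $H_N/N$ over such points.

The notion used in [Sel24] is $k=\lfloor\varepsilon N\rfloor$, while $k=1$ is standard in non-convex optimization. Our bounds are in terms of

$$
L=\log(\beta N/k).
$$

**Statement of the Upper Bound.**

**Theorem 1.1.** *For each $C$ there is $K_0$ such that the following holds. Let $\varepsilon\in(0,1)$, $1\le k<N$ and $3\le\beta<\infty$, and suppose*

$$
T_*:=K_0\,\varepsilon^{-4}L^2\le\beta .
$$

*Then for every $C$-bounded $H_N$, every $x_0\in\mathcal S_N$ and every $t\ge T_*$,*

$$
\mathbb P\Big[\inf_{s\in[t,\,t+e^{kL}]}H_N(x_s)/N\ge E_*^{(\varepsilon,k)}-\varepsilon\Big]\ge1-e^{-kL}.
$$

For $k=\lfloor\varepsilon N\rfloor$ this is [Sel24, Theorem 1.2] with the time reduced from $O(\beta)$ to $O(\log^2\beta)$, and with a threshold for $\beta$ that is polynomial in $1/\varepsilon$.

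For $k=1$ and fixed $\varepsilon$, both $\beta$ and the time may be taken of order $\log^2N$. By comparison, the guarantee of [JNG+21] for perturbed gradient descent corresponds to $\log^5N$ for both, in the translation of [Sel24, Remark 1.6]. The earlier bounds of [GHJY15, ZLC17] are polynomial in $N$. These works concern discrete time, which we do not treat. Escape from saddle points also underlies low temperature mixing results such as [CCI+26].

**Statement of the Lower Bounds.** The square in Theorem 1.1 is necessary, even from a random start.

**Theorem 1.2.** *There are absolute constants $C,c>0$ such that the following holds. Suppose $1\le k\le cN$, $3\le\beta<\infty$ and $L\le\min(\sqrt\beta,cN)$. Then there is a $C$-bounded $H_N$, depending on $(N,k,\beta)$, with $E_*^{(1/10,k)}\ge1/4$, such that for uniformly random $x_0\in\mathcal S_N$,*

$$
\mathbb P\Big[\sup_{t\le cL^2}H_N(x_t)/N\le1/10\Big]\ge1-Ce^{-cN^{1/4}}.
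$$

Without noise, the delay can last forever.

**Theorem 1.3.** *There are absolute constants $C,c>0$ such that the following holds. For all $k\ge1$ and $N\ge2k+5$ there are an infinitely differentiable $C$-bounded $H_N$ with $E_*^{(1/10,k)}\ge1/4$, and a non-empty open set $\mathcal U\subseteq\mathcal S_N$, such that gradient flow from any $x_0\in\mathcal U$ satisfies:*

*(a) $H_N(x_t)\le0$ for all $t\ge0$;*

*(b) the limit points of $x_t$ form a circle of critical points, and $\lambda_k(\nabla^2_{\rm sp}H_N)\ge1$ at each of them.*

*If $k\le cN$, then $\mathcal U$ has uniform measure at least $1-e^{-cN}$.*

On this landscape the limits $t\to\infty$ and $\beta\to\infty$ do not commute, by Theorem 1.1. In particular [Sel24, Theorem 1.2] has no analog for gradient flow, even with random initialization and unlimited time.

**Remark 1.4.** The closest earlier example that we know is that of Du et al. [DJL+17]. There, gradient descent spends exponential time passing a chain of index-one saddles, but it does eventually escape. Those saddles are also approximate local optima in the sense of [Sel24]. In Theorem 1.3 the flow never escapes, already for $N=7$, and the index may be linear in $N$.

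This does not contradict [LSJR16, PP17], which exclude convergence to a single strict saddle. By the Łojasiewicz inequality, conclusion (b) is impossible for analytic $H_N$. However, approximating our example by polynomials shows that analyticity gives no uniform bound on the time.

**Remark 1.5.** Theorem 1.2 concerns the dynamics (1.1) and is not a query lower bound. Algorithms that search for unstable directions separately can save a logarithm [ZL21]. We do not claim that the dependence on $\varepsilon$ in Theorem 1.1 is optimal, or that its condition $\beta\ge T_*$ is necessary.

**On the Proofs of Theorems 1.1–1.3.** Noise in $k$ directions needs time of order $L$ to become macroscopic. A trajectory of speed $1/L$ moves a macroscopic distance in that time, so its unstable directions can be replaced by others before they take effect. At this speed energy is gained at rate $1/L^2$. This explains the time-scale.

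For the upper bound we couple two trajectories and show that they cannot both dissipate little energy. This strategy is from [JGN+17, JNG+21]. Those papers compare the difference of the trajectories with a linear flow, which needs the Hessian to be constant up to $O(1/L)$. We instead show that the Rayleigh quotient of the difference is almost monotone. This tolerates a change of constant size in the Hessian.

For the lower bounds, a slow variable winds along a track and makes two blocks of coordinates unstable in turn. At every moment some block is unstable, but each block contracts over a full turn. The construction combines two classical phenomena: spiraling gradient flows [PdM82, AMA05] and delayed loss of stability [Nei87, BG02].

**On Pure $p$-Spin Models.** In an even $p$-spin model, unstable directions cannot be exchanged in this way, and we find the worst-case time exactly. Let $\tau_E=\inf\{t:H_N(x_t)\ge EN\}$. Below, $\mathbb P_{x_0}$ is over the Brownian motion and $\mathbb E$ is over $\mathbf G$, so $x_0$ may depend on the disorder.

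**Theorem 1.6.** *Let $H_N$ be given by (1.2) with even $p\ge4$. Fix $E\in(-E_\infty,E_\infty)$ and $a>0$. Then*

$$
\mathbb E\Big[\sup_{x_0\in\mathcal S_N}\mathbb P_{x_0}\Big(\tau_E>\frac{a\log\beta}{2p(E_\infty-E)}\Big)\Big]\longrightarrow\begin{cases}1,&a<1,\\0,&a>1,\end{cases}
$$

*when one takes first $\limsup$ or $\liminf$ as $N\to\infty$, and then $\beta\to\infty$.*

The case $a<1$ holds for all $p\ge3$. For odd $p$, our best upper bound is the $O(\log^2\beta)$ given by Theorem 1.1 and [Sel24, Lemma 1.3].

### 1.2 Notations and Technical Preliminaries

We work on the unit sphere $\mathbb S\subset\mathbb R^N$. Put $y_t=x_t/\sqrt N$, $h(y)=H_N(\sqrt Ny)/N$ and $\sigma^2=1/(\beta N)$. The letter $K$ denotes constants which may change between lines. In Section 2 they depend only on $C$.

Let $g(y)$ be $h(y/|y|)$ multiplied by a radial cutoff equal to $1$ near $\mathbb S$, and set $A=\nabla^2g$. Then $g$ and its first three derivatives are bounded on $\mathbb R^N$ by some $C_1=C_1(C)\ge1$. On $\mathbb S$ we have $\nabla g=\nabla_{\rm sp}h$, and $A$ agrees with $\nabla^2_{\rm sp}h$ as a quadratic form on the tangent space. Equation (1.1) becomes

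$$
dy_t=\Big(\nabla g(y_t)-\tfrac{N-1}2\sigma^2y_t\Big)dt+\sigma P_{y_t}\,dB_t. \tag{1.3}
$$

Define the dissipation $G_t=\int_0^t|\nabla g(y_s)|^2ds$. By Itô's formula,

$$
h(y_t)-h(y_0)\ge G_t-C_1t/\beta+Z_t, \tag{1.4}
$$

where $Z$ is a martingale with $\langle Z\rangle_t=\sigma^2G_t$.

We use two standard bounds for continuous martingales started at $0$. The first is

$$
\mathbb P\big[\exists t:\ Z_t-\tfrac\theta2\langle Z\rangle_t\ge b\big]\le e^{-\theta b},\qquad\theta,b>0. \tag{1.5}
$$

It implies $\mathbb P[\sup|Z|\ge b]\le2e^{-b^2/2v}$ when $\langle Z\rangle\le v$. The second is the Burkholder–Davis–Gundy inequality $\|\sup|Z|\|_q\le K\sqrt q\,\|\langle Z\rangle^{1/2}\|_q$ for $q\ge2$. It holds for vector-valued $Z$ with a constant independent of the dimension.

## 2 Upper Bound: Proof of Theorem 1.1

Choose $\alpha>0$ small depending on $C$, and then $K_0$ large depending on $(C,\alpha)$. We work in epochs of length $T$ and aim to dissipate $\gamma$ in each, where

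$$
T=20L/\varepsilon,\qquad\gamma=\alpha^2\varepsilon^2/T .
$$

Since $L\ge\log\beta\ge1$, the hypothesis $\beta\ge T_*$ gives

$$
\beta\ge K_0\varepsilon^{-4},\qquad L\ge\log K_0,\qquad T/\beta\le\alpha\gamma. \tag{2.1}
$$

**Proposition 2.1.** *If $y_0$ is not an $(\varepsilon,k)$-approximate local maximum, then $\mathbb P[G_T\le\gamma]\le e^{-15k}$.*

### 2.1 Trajectories with Little Dissipation

The path $y_t$ has infinite length, so we smooth it. Let $\bar y_0=y_0$ and $\frac d{dt}\bar y_t=X_t:=y_t-\bar y_t$.

**Lemma 2.2.** *Outside an event of probability $e^{-NT/4}$, the bound $G_T\le\gamma$ implies*

$$
\sup_{t\le T}|X_t|\le2\alpha\varepsilon,\qquad\int_0^T|X_t|^2dt\le6\gamma,\qquad\int_0^T|X_t|\,dt\le3\alpha\varepsilon,\qquad\sup_{t\le T}|y_t-y_0|\le5\alpha\varepsilon. \tag{2.2}
$$

*Proof.* Since $|\bar y_t|\le1$, we have $\langle X_t,y_t\rangle\ge0$. Itô's formula therefore gives

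$$
d|X_t|^2\le\big(-|X_t|^2+|\nabla g(y_t)|^2+\beta^{-1}\big)dt+dZ_t,\qquad d\langle Z\rangle_t\le4\sigma^2|X_t|^2dt .
$$

Apply (1.5) with $\theta=1/(4\sigma^2)$ and $b=T/\beta$. Outside an event of probability $e^{-NT/4}$, for all $t\le T$,

$$
|X_t|^2+\frac12\int_0^t|X_s|^2ds\le G_t+2T/\beta .
$$

If $G_T\le\gamma$, the right side is at most $3\gamma$. This gives the first two bounds. The third follows by Cauchy–Schwarz, and the fourth from $y_t-y_0=X_t+\int_0^tX_s\,ds$. ∎

Suppose $|\nabla g(y_0)|>\varepsilon$. Then (2.2) forces $|\nabla g(y_t)|\ge\varepsilon/2$ on $[0,T]$, so $G_T>\gamma$. This proves Proposition 2.1 in that case.

From now on we may assume there is a $k$-dimensional subspace $V\subseteq y_0^\perp$ on which $\langle v,A(y_0)v\rangle\ge\varepsilon|v|^2$.

### 2.2 Resampling the Unstable Noise

Let $\tau=1/\beta$. Obtain a Brownian motion $B'$ from $B$ by independently resampling its $V$-component on $[0,\tau]$ and keeping all other increments. Let $y'$ solve (1.3) with $B'$, started from $y_0$. Primes will denote the quantities associated with $y'$.

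Given the shared increments, $y$ and $y'$ are independent and identically distributed. By Jensen's inequality,

$$
\mathbb P[G_T\le\gamma]^2\le\mathbb P[G_T\le\gamma,\ G'_T\le\gamma]. \tag{2.3}
$$

Write $\Delta_t=y_t-y_t'$ and $w_t=\Delta_t/|\Delta_t|$.

**Lemma 2.3.** *With probability at least $1-2e^{-40k}$, we have $|\Delta_\tau|\ge e^{-2L}$, and $w_\tau$ is within $K\beta^{-1/4}$ of a unit vector in $V$.*

*Proof.* Let $F$ be the drift in (1.3), which is $K$-Lipschitz. Then $\Delta_t=\sigma(B_t-B_t')+e_t$, where

$$
e_t=\int_0^t\big(F(y_s)-F(y'_s)\big)ds+\sigma\int_0^t(P_{y_s}-P_{y'_s})\,dB_s-\sigma\int_0^ty_s'\,\langle y'_s,d(B-B')_s\rangle .
$$

For a process $Y$, write $[Y]$ for the $L^{2k}(\mathbb P)$ norm of $\sup_{t\le\tau}|Y_t|$. Put $s_0=\sigma\sqrt{k\tau}$, and note that $s_0\le\sqrt\tau$. On $[0,\tau]$ the process $B-B'$ is $\sqrt2$ times a Brownian motion in $V$, so $[\sigma(B-B')]\le Ks_0$.

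Applying the Burkholder–Davis–Gundy inequality to $|y_t'-y_0|^2=2-2\langle y'_t,y_0\rangle$ gives $[y'-y_0]\le K\tau^{1/4}$. We also have $\|P_y-P_{y'}\|_F\le2|\Delta|$. Finally, the projection of $y'_t$ onto $V$ has norm at most $|y_t'-y_0|$, because $V\perp y_0$. Bounding the three terms of $e$ in turn,

$$
[e]\le K\tau[\Delta]+Ks_0[\Delta]+K\tau^{1/4}s_0 .
$$

Since $\tau$ is small, it follows that $[\Delta]\le Ks_0$ and then $[e]\le K\tau^{1/4}s_0$. By Markov's inequality, $|e_\tau|\le e^{20}[e]$ except with probability $e^{-40k}$.

The bound $\mathbb P[\chi_k^2\le\delta k]\le(e\delta)^{k/2}$ shows that $\sigma|B_\tau-B'_\tau|\ge s_0/K$ except with probability $e^{-40k}$. Both claims follow, since $s_0=e^{-L/2}\beta^{-1/2}\ge e^{-L}$ and $L$ is large. ∎

### 2.3 Almost Monotonicity of the Rayleigh Quotient

*Proof of Proposition 2.1.* For $t\ge\tau$ the two trajectories have the same noise. With $A_t=A(\bar y_t)$,

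$$
d\Delta_t=(A_t+\mathcal E_t)\Delta_t\,dt+\sigma(P_{y_t}-P_{y'_t})\,dB_t,
$$

where

$$
\mathcal E_t=\int_0^1A(y'_t+s\Delta_t)\,ds-A_t-\tfrac{N-1}2\sigma^2I,\qquad\|\mathcal E_t\|_{\rm op}\le C_1(|X_t|+|\Delta_t|)+\beta^{-1}. \tag{2.4}
$$

Let $R_t=\langle w_t,A_tw_t\rangle$. We apply Itô's formula to $\log|\Delta_t|$ and to $R_t$. The diffusion matrix of $\Delta$ has Frobenius norm at most $2\sigma|\Delta|$. Hence, in both cases, the Itô correction and the rate of quadratic variation are at most $K\sigma^2$. In particular $\Delta$ does not hit zero if $\Delta_\tau\ne0$.

Apart from the Itô correction, the drift of $R_t$ is

$$
2\big|(A_t-R_t)w_t\big|^2+2\big\langle(A_t-R_t)w_t,\mathcal E_tw_t\big\rangle+\langle w_t,\dot A_tw_t\rangle .
$$

Completing the square and using $\|\dot A_t\|_{\rm op}\le C_1|X_t|$, we obtain

$$
dR_t\ge-\Big(\tfrac12\|\mathcal E_t\|_{\rm op}^2+C_1|X_t|+K\sigma^2\Big)dt+dZ^{(1)}_t, \tag{2.5}
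$$

$$
d\log|\Delta_t|\ge\big(R_t-\|\mathcal E_t\|_{\rm op}-K\sigma^2\big)dt+dZ^{(2)}_t. \tag{2.6}
$$

The important feature of (2.5) is that $\mathcal E_t$ enters through its square.

The martingales $Z^{(i)}$ start at time $\tau$. Their total quadratic variation is at most $K\sigma^2T\le K\alpha^2\varepsilon^2/(NT)$. So both stay within $\varepsilon/10$ of zero, except with probability $4e^{-NT}$.

Assume that this holds, that the conclusion of Lemma 2.3 holds, and that (2.2) holds for both $y$ and $y'$. We derive a contradiction.

By (2.2), we have $|\Delta_t|\le10\alpha\varepsilon$ and $\|\mathcal E_t\|_{\rm op}\le K\alpha\varepsilon$ on $[\tau,T]$. By Lemma 2.3 and (2.1),

$$
R_\tau\ge\varepsilon-K\beta^{-1/4}-C_1|\bar y_\tau-y_0|\ge0.9\,\varepsilon .
$$

Let $t_1$ be the first time in $[\tau,T]$ at which $R_t=\varepsilon/2$, or $t_1=T$ if there is none. By (2.6),

$$
\log|\Delta_{t_1}|-\log|\Delta_s|\ge\tfrac\varepsilon4(t_1-s)-1,\qquad s\in[\tau,t_1]. \tag{2.7}
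$$

Hence $\int_\tau^{t_1}|\Delta_s|^2ds\le K|\Delta_{t_1}|^2/\varepsilon\le K\alpha^2\varepsilon$. Inserting this and (2.2) into (2.4) and (2.5) gives

$$
R_{t_1}\ge0.8\,\varepsilon-K\alpha\varepsilon>\varepsilon/2 .
$$

So $t_1=T$. Now (2.7) with $s=\tau$ gives $\log|\Delta_T|\ge3L-2$, which contradicts $|\Delta_T|\le2$.

The right side of (2.3) is therefore at most $2e^{-NT/4}+2e^{-40k}+4e^{-NT}\le e^{-30k}$. ∎

### 2.4 Completing the Proof of Theorem 1.1

Let $\theta=16k/\gamma$ and $U_t=\exp\big(\theta(E_*^{(\varepsilon,k)}-h(y_t))\big)$. By (2.1), $\theta\sigma^2\le1/2$ and $\theta C_1T/\beta\le k$. With $Z$ as in (1.4), let $\mathcal M_t=\exp(-2\theta Z_t-2\theta^2\sigma^2G_t)$, a martingale of mean one. Then (1.4) gives

$$
U_t\le e^kU_0\,\mathcal M_t^{1/2}e^{-\theta G_t/2},\qquad t\le T. \tag{2.8}
$$

If $U_0\le1$, this gives $\mathbb EU_T\le e^k$. If $U_0>1$, then $y_0$ is not an approximate local maximum. Cauchy–Schwarz and Proposition 2.1 then give

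$$
\mathbb EU_T\le e^kU_0\big(e^{-16k}+e^{-15k}\big)^{1/2}\le e^{-k}U_0 .
$$

By the Markov property, $\mathbb EU_{t+T}\le e^{-k}\,\mathbb EU_t+e^k$ for all $t$. We always have $U_t\le e^{2C_1\theta}$. Therefore $\mathbb EU_t\le3e^k$ once $t\ge\lceil2C_1\theta/k\rceil T$. This time is at most $KT/\gamma\le T_*$.

For $t\ge T_*$, apply the maximal inequality to the supermartingale $\mathcal M^{1/2}$ in (2.8), restarted at time $t$. It gives

$$
\mathbb P\Big[\sup_{s\in[t,t+T]}U_s\ge e^{\theta\varepsilon}\Big]\le3e^{2k-\theta\varepsilon}.
$$

Since $\theta\varepsilon\ge320kL$, a union bound over $\lceil e^{kL}\rceil$ epochs finishes the proof. ∎

## 3 Lower Bounds: Proofs of Theorems 1.2 and 1.3

### 3.1 Two Blocks that Alternate

Split the coordinates as

$$
y=(z,a,b,v)\in\mathbb R^m\times\mathbb R^{k+1}\times\mathbb R^{k+1}\times\mathbb R^{N-m-2k-2},\qquad Q=|a|^2+|b|^2 .
$$

We identify $z$ with the point $\omega(z)=(z,\sqrt{1-|z|^2})$ of the unit sphere $\mathbb S^m\subset\mathbb R^{m+1}$. For functions of $z$, let

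$$
\{\Phi,f\}=\nabla\Phi^{\top}(I-zz^\top)\nabla f .
$$

This is the inner product of their Riemannian gradients on $\mathbb S^m$.

**Definition 2.** Let $\eta_0\in[0,1]$, $\eta(\theta)=e^{-\theta}+\eta_0$ and $\Lambda\ge1$. A **track** consists of smooth functions $f,u:\mathbb R^m\to\mathbb R$ supported in $\{|z|<1/2\}$, an open subset $\Omega$ of that ball containing $\{|z|\le1/\Lambda\}$, and a smooth phase $\Theta:\Omega\to(-1,\infty)$ with $\Theta(0)=0$, such that:

(a) $|f|\le1/30$ and $|\nabla f|\le1$, and the first three derivatives of $f,u,\Theta$ have operator norm at most $\Lambda$;

(b) on $\Omega$ we have $u=\sin\Theta$ and $\frac2\Lambda\eta(\Theta)\le\{\Theta,f\}\le\frac18\eta(\Theta)$.

Our tracks will have an absolute constant $\Lambda$, independent of $m$ and $\eta_0$. All constants in this section are then absolute.

Put $M=24\pi e^{4\pi}\Lambda$. Fix a smooth $\psi:\mathbb R\to[-M,1]$ with $\psi=1$ on $[0,\infty)$ and $\psi=-M$ on $(-\infty,-1/2]$. Given a track, set $\psi_\pm(z)=\psi(\pm u(z))$ and

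$$
h(y)=f(z)+\tfrac12\psi_+(z)|a|^2+\tfrac12\psi_-(z)|b|^2. \tag{3.1}
$$

The corresponding $H_N$ is $C$-bounded for an absolute $C$. Let $\mu(y)=\langle y,\nabla h(y)\rangle$, so that $\nabla_{\rm sp}h=\nabla h-\mu y$.

**Lemma 3.1.** *The landscape (3.1) has $E_*^{(1/10,k)}\ge1/4$.*

*Proof.* Let $y$ be a $(1/10,k)$-approximate local maximum. One of $\psi_\pm(z)$ equals $1$, say $\psi_+$. The $a$-block contains a $k$-dimensional space of tangent vectors, and on it the Riemannian Hessian is $1-\mu$. Hence $\mu\ge0.9$.

If $|z|\ge1/2$, then $h=Q/2=\mu/2\ge0.45$. Otherwise, pair $\nabla h-\mu y$ with $(0,a,b,v)$ to get

$$
\psi_+|a|^2+\psi_-|b|^2\ge\mu(1-|z|^2)-0.1\ge0.575 .
$$

Thus $h\ge0.2875-1/30>1/4$. ∎

The next lemma shows that each block contracts on average when the phase keeps turning.

**Lemma 3.2.** *Suppose $\Lambda^{-1}\eta(\vartheta)\le\dot\vartheta\le\eta(\vartheta)$ on $[s,t]$. Then for either sign,*

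$$
\int_s^t\big(5-M\,\mathbf 1\{\pm\sin\vartheta_r\le-0.6\}\big)\,dr\le\frac M{\eta(\vartheta_s)}-(t-s).
$$

*Proof.* We must show that the integral of $6-M\mathbf 1\{\cdots\}$ is at most $M/\eta(\vartheta_s)$. Divide $[s,t]$ into full turns, during which $\vartheta$ increases by $2\pi$, and a final partial turn.

The function $\eta$ is decreasing and satisfies $\eta(\theta+4\pi)\ge e^{-4\pi}\eta(\theta)$. So two consecutive turns starting at phase $\theta$ last at most $4\pi e^{4\pi}\Lambda/\eta(\theta)=M/(6\eta(\theta))$. This proves the claim if there is no full turn.

During a full turn starting at phase $\theta$, the indicator equals $1$ on a set of phases of measure greater than $1$, hence for time at least $1/\eta(\theta)$. The integral over a full turn is therefore non-positive, and it remains so if the partial turn is appended. ∎

We treat finite and infinite $\beta$ together. Put

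$$
\eta_0=8M/L,\qquad q=e^{-L/2},
$$

with $L=\infty$ and $\eta_0=q=0$ when $\beta=\infty$. We assume $\beta\ge L^2$.

We have $\nabla_zh=\nabla f+O(Q)$ and $\mu=\langle z,\nabla f\rangle+O(Q)$. So for a smooth function $\Phi$ of $z$, Itô's formula gives

$$
d\Phi(z_t)=\Big(\{\Phi,f\}+O\big(|\nabla\Phi|\,Q_t\big)+O\big((|\nabla\Phi|+\|\nabla^2\Phi\|_{\rm op})/\beta\big)\Big)dt+dZ^\Phi_t, \tag{3.2}
$$

with $d\langle Z^\Phi\rangle_t\le\sigma^2|\nabla\Phi|^2dt$. Similarly, since $\sigma^2(k+1)\le2e^{-L}\le q$,

$$
d\log(|a_t|^2+q)\le\Big(2(\psi_+-\mu)\frac{|a_t|^2}{|a_t|^2+q}+1\Big)dt+dZ^a_t, \tag{3.3}
$$

with $d\langle Z^a\rangle_t\le(\sigma^2/q)\,dt$. The same holds for $b$ with $\psi_-$. When $\beta=\infty$ the martingales vanish, and a block that starts at zero stays there. We stop all processes at the exit time $t_\Omega$ of $z_t$ from $\Omega$.

**Lemma 3.3.** *Let $\delta>0$ be sufficiently small, and let $L$ be large depending on $\delta$. Suppose $|z_0|+Q_0\le\delta^2$, and that $|Z^\Theta|,|Z^a|,|Z^b|\le\delta$ up to time $L^2$. Put $\vartheta_t=\Theta(z_t)-Z_t^\Theta$. Then for $t<t_\Omega\wedge L^2$,*

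$$
Q_t\le\delta e^{-t}+e^{-L/4},\qquad Q_t+\beta^{-1}\le3\delta\,\eta(\Theta(z_t)),\qquad\Lambda^{-1}\eta(\vartheta_t)\le\dot\vartheta_t\le\eta(\vartheta_t).
$$

*Proof.* Consider times up to the first at which the first bound is an equality. For these times, $Q_t+\beta^{-1}\le\delta(e^{-t}+\eta_0)$ and $|\mu|\le1$.

By (3.2) and Definition 2(b), $\dot\vartheta\le1/2+K\delta\le1$. Hence $\Theta(z_t)\le t+1$, which gives the second bound. Substituting the second bound into (3.2) gives the third.

When $|a_t|^2\ge q$, the drift in (3.3) is at most $5$. If also $\sin\vartheta_t\le-0.6$, then $\psi_+=-M$ and the drift is at most $5-M$. Apply Lemma 3.2 from the last time $s\le t$ at which $|a_s|^2\le q$, or from $s=0$ if there is none. Since $M/\eta(\vartheta_0)\le2M$ and $M/\eta\le L/8$, we get

$$
|a_t|^2\le\max\big(2|a_0|^2e^{1+2M-t},\ 2e^{1-3L/8}\big).
$$

The same holds for $b$. Thus $Q_t\le\frac12(\delta e^{-t}+e^{-L/4})$, and equality in the first bound never occurs. ∎

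### 3.2 An Endless Track

*Proof of Theorem 1.3.* Take $m=2$ and $\beta=\infty$. On $\mathbb S^2$, use geodesic polar coordinates $(r,\theta)$ in which $\omega(0)$ is the point $(1/10,0)$. The metric is $dr^2+\sin^2r\,d\theta^2$, and the disc $\{r\le1/5\}$ lies in $\{|z|<1/2\}$. For $r<1/5$ let

$$
\rho(r)=\frac1{1/5-r}-10,\qquad\text{so that}\quad\rho(1/10)=0,\quad\rho'=(\rho+10)^2 .
$$

Let $\Gamma$ be a smooth $2\pi$-periodic function with $\Gamma(\varphi)=\varphi-\varphi^2/2$ for $|\varphi|\le1$. Let $\zeta(r)$ be smooth, vanish near $0$, and equal $1$ for $r\ge1/20$. For a small constant $\kappa>0$, define

$$
f=-\kappa\,\zeta(r)\exp\big(-\rho-\Gamma(\theta-\rho)\big)\quad\text{for }r<1/5,\qquad f=0\quad\text{otherwise}.
$$

Near the circle $r=1/5$, each derivative of $f$ is bounded by $e^{-\rho}$ times a polynomial in $\rho$. So $f$ is smooth, and all its derivatives vanish on that circle. Let $u$ be a smooth function supported in $\{|z|<1/2\}$ and equal to $\sin\theta$ for $1/20\le r\le1/5$.

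Let $\Omega$ be the spiral strip of points with $r<1/5$ whose angle has a representative $\Theta>-1/2$ satisfying $|\Theta-\rho|<1/2$. This representative is unique. Put $\varphi=\Theta-\rho$. On $\Omega$ we have $\rho>-1$, hence $\sin^{-2}r<128$ and $\rho'>81$. There $f=-\kappa e^{-\Theta+\varphi^2/2}$, so

$$
\{\Theta,f\}=|f|\,\frac{1-\varphi}{\sin^2r},\qquad\{\varphi,f\}=|f|\Big(\frac{1-\varphi}{\sin^2r}-\varphi\,\rho'^2\Big). \tag{3.4}
$$

By the first formula, this is a track with $\eta_0=0$, for small $\kappa$ and large $\Lambda$.

Let $\mathcal U=\{|z|+Q<\delta^2\}$, rescaled to $\mathcal S_N$. We claim that $t_\Omega=\infty$ from any start in $\mathcal U$. By Lemma 3.3, $\Theta$ increases at a bounded rate. So $z_t$ can reach neither $\Theta=-1/2$ nor $r=1/5$ in finite time.

It remains to consider the sides $\varphi=\pm1/2$. There (3.4) gives $\pm\{\varphi,f\}\le-\kappa e^{-\Theta}\rho'^2/4$. By Lemma 3.3, the error term in (3.2) for $\Phi=\varphi$ is at most $K\delta\rho'e^{-\Theta}$. For small $\delta$ the flow therefore points strictly inward, which proves the claim.

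Lemma 3.3 now holds for all $t$. It gives $Q_t\to0$, and $\dot\Theta\ge e^{-\Theta}/\Lambda$, so $\Theta\to\infty$ and $r\to1/5$. Hence $h(y_t)\to0$. Since $h(y_t)$ is non-decreasing, (a) follows.

The direction of $v_t$ is constant, because $\dot v=-\mu v$. The limit set is therefore the circle on which $r=1/5$, $a=b=0$, and $v$ is a positive multiple of $v_0$. On it $\nabla h=0$ and $\mu=0$, and one of the two blocks has Hessian equal to the identity. This proves (b).

The bound on $E_*^{(1/10,k)}$ is Lemma 3.1. For uniform $y_0$, the quantity $|z_0|^2+Q_0$ is the squared norm of $2k+4$ coordinates. If $k\le cN$ for small $c$, it is less than $\delta^4/4$ with probability at least $1-e^{-cN}$. ∎

### 3.3 A Track of Length $L$ and Slope $1/L$

To obtain the exponent $2$ we need a track that slows down only to speed $1/L$. We make room for it by taking $m$ of order $L$.

*Proof of Theorem 1.2.* We first build a track for each $\eta_0\in(0,1/10]$, with $\Lambda$ independent of $\eta_0$. Let $n=\lfloor1/\eta_0\rfloor$ and $m=n+9$. Let $\phi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-1/2,1/2]$. For $\theta\in[-3,n+3]$ define

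$$
\xi(\theta)=\Big(\cos\theta,\ \sin\theta,\ \big(\phi(\theta-j)\big)_{j=-3}^{n+3}\Big),\qquad\Gamma(\theta)=\omega\Big(\frac{\xi(\theta)-\xi(0)}{20}\Big)\in\mathbb S^m .
$$

At most two of the bumps are non-zero at any $\theta$. So the curve $\Gamma$ lies in $\{|z|\le1/5\}$, and each of its derivatives is bounded by an absolute constant. Moreover

$$
|\Gamma(\theta)-\Gamma(\theta')|\ge K^{-1}\min(|\theta-\theta'|,1). \tag{3.5}
$$

This follows from the first two coordinates when $|\theta-\theta'|\le2$. Otherwise it follows from the bump centered nearest to $\theta$.

For $\omega\in\mathbb S^m$ let $D(\omega)=\min_\theta\frac12|\omega-\Gamma(\theta)|^2$. Suppose $D(\omega)<d_0$ for a small absolute constant $d_0$. By (3.5), all minimizers lie in an interval of length $K\sqrt{d_0}$. On that interval the second derivative in $\theta$ is

$$
|\Gamma'|^2-\langle\omega-\Gamma,\Gamma''\rangle\ge1/K .
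$$

So the minimizer $\Theta(\omega)$ is unique and continuous. Where it is interior, the implicit function theorem shows that $\Theta$ and $D$ are smooth, with first three derivatives bounded independently of $m$. Differentiating $\langle\omega,\Gamma'(\Theta)\rangle=0$ and $D=1-\langle\omega,\Gamma(\Theta)\rangle$, we find that their Riemannian gradients are

$$
\frac{\Gamma'(\Theta)}{-\langle\omega,\Gamma''(\Theta)\rangle}\qquad\text{and}\qquad-P_\omega\Gamma(\Theta).
$$

Consequently

$$
\{\Theta,D\}=0,\qquad K^{-1}\le\{\Theta,\Theta\}\le K,\qquad\{D,D\}=D(2-D)\ge D. \tag{3.6}
$$

Let $\Omega=\{D<d_0/2,\ -1<\Theta<n\}$. Let $\zeta$ be a product of smooth cutoffs in $D$ and $\Theta$, equal to $1$ on $\Omega$ and supported in $\{D<d_0,\ -2<\Theta<n+2\}$. Define

$$
f=\kappa\,\zeta\cdot\Big(\int_0^\Theta\eta(\theta)\,d\theta-D\Big),\qquad u=\zeta\sin\Theta .
$$

The integral is bounded by an absolute constant, because $n\eta_0\le1$. By (3.6), on $\Omega$ we have

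$$
\{\Theta,f\}=\kappa\,\eta(\Theta)\{\Theta,\Theta\},\qquad\{D,f\}\le-\kappa D .
$$

So this is a track, with absolute constants $\kappa$ and $\Lambda$.

Now take $\eta_0=8M/L$. Choose $\delta$ small, and then $c$ small. The hypothesis $k\le cN$ makes $L$ large, and $L\le cN$ gives $m+2k+2\le5cN$. Hence $|z_0|+Q_0\le\delta^2$ with probability at least $1-e^{-cN}$.

Up to time $L^2$, the martingales $Z^\Theta,Z^D,Z^a,Z^b$ have quadratic variation at most

$$
\frac{K\sigma^2L^2}q=\frac{KL^2}{ke^{L/2}}\le\frac K{ke^{L/4}}\le KN^{-1/4},
$$

where we used $e^L\ge N/k$. So all four stay within $\delta$ of zero, except with probability $8e^{-cN^{1/4}}$.

Assume these events, so that Lemma 3.3 applies. By (3.2), the derivative of $D(z_t)-Z_t^D$ is at most $-\kappa D+K\delta$. Thus $D(z_t)\le K\delta<d_0/4$. Also $\Theta(z_t)\ge\vartheta_0-\delta>-1/2$. Therefore, before time $L^2$, the only exit from $\Omega$ is at $\Theta=n$.

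To get there, $\vartheta$ must cross $[n/2,n-1]$. Its speed on this interval is at most $e^{-n/2}+\eta_0\le2/n$, so the crossing takes time at least $n^2/5\ge cL^2$. Until then, $h(y_t)\le1/30+Q_t/2\le1/10$. Lemma 3.1 completes the proof. ∎

## 4 Pure Spin Glasses: Proof of Theorem 1.6

Here $h(y)=N^{-1/2}\langle\mathbf G,y^{\otimes p}\rangle$, and on the tangent space $\nabla^2_{\rm sp}h=\nabla^2h-ph\,I$. The Hamiltonian is $C$-bounded with probability $1-e^{-cN}$, for some $C=C(p)$ [Sel24, Proposition 1.11]. Write

$$
\lambda=p(E_\infty-E),\qquad\nu(r)=p(p-1)r^{p-2},\qquad\operatorname{tr}=N^{-1}\operatorname{Tr}.
$$

Note that $2\sqrt{\nu(1)}=pE_\infty$. In this section $K$ is independent of $N$ and $\beta$, while $K_\beta$ may depend on $\beta$.

### 4.1 Growth of the Response Along Any Path

**Lemma 4.1.** *For each fixed $n$, in probability as $N\to\infty$,*

$$
\sup_{y^1,\dots,y^n\in\mathbb S}\Big|\operatorname{tr}\big(\nabla^2h(y^1)\cdots\nabla^2h(y^n)\big)-\sum_\pi\prod_{\{i,j\}\in\pi}\nu(\langle y^i,y^j\rangle)\Big|\to0 .
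$$

*The sum is over non-crossing pairings $\pi$ of $\{1,\dots,n\}$.*

*Proof.* Fix the points, and compress the Hessians to the orthogonal complement of their span. This changes each by a matrix of bounded rank. The compressions are jointly Gaussian, and the covariance between entry $(a,b)$ at $y^i$ and entry $(a',b')$ at $y^j$ is

$$
N^{-1}\nu(\langle y^i,y^j\rangle)(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}).
$$

Wick's formula gives the stated limit for fixed points, at a rate that is uniform in the points.

On the set of $C$-bounded Hamiltonians, the normalized trace is a $K/N$-Lipschitz function of $\mathbf G$. This follows from $\|\nabla^2h(y)\|_F\le p^2N^{-1/2}\|\mathbf G\|_F$. Gaussian concentration, applied to a Lipschitz extension, bounds any fixed deviation by $2e^{-cN^2}$. We may therefore take a union bound over a net of $\mathbb S^n$ of size $e^{O(N)}$, as in [Sub21]. Finally, $C$-boundedness extends the estimate from the net to all points. ∎

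For a path $(y_t)$ in $\mathbb S$, define

$$
S(s,t)=\sum_{n\ge0}\ \int_{s<t_1<\dots<t_n<t}\ \sum_\pi\prod_{\{i,j\}\in\pi}\nu(\langle y_{t_i},y_{t_j}\rangle)\ dt_1\cdots dt_n .
$$

This is the series solution of the Kraichnan equation studied in [GM05]. For even $p$ every term is non-negative, and this is our only use of parity. Discarding the pairings that join two adjacent intervals gives

$$
S(s,t)\ge S(s,r)S(r,t)\ge1,\qquad s\le r\le t. \tag{4.1}
$$

If all overlaps within $[s,s+\ell]$ are at least $1-\eta>0$, then counting pairings gives

$$
S(s,s+\ell)\ge\int_{-2}^2e^{\ell x\sqrt{\nu(1-\eta)}}\,\frac{\sqrt{4-x^2}}{2\pi}\,dx. \tag{4.2}
$$

**Lemma 4.2.** *Fix $\beta<\infty$ and $T\ge1$. With probability tending to one over $\mathbf G$, uniformly in $y_0$,*

$$
\int_0^1\mathbb E_{y_0}\Big[S(s,T)\exp\Big(-\int_s^T\big(ph(y_t)+\tfrac1{2\beta}\big)dt\Big)\Big]ds\le\sqrt\beta+o_N(1).
$$

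*Proof.* Let $J=J_{t,s}$ solve the linearization of (1.3), with $P_y=I-yy^\top$ and $J_{s,s}=I$:

$$
dJ=\big(A(y_t)-\tfrac{N-1}2\sigma^2\big)J\,dt-\sigma J\,\langle y_t,dB_t\rangle-\sigma y_t\,(J^\top dB_t)^\top .
$$

The Malliavin derivative of $y_T$ at time $s$ is $\sigma J_{T,s}P_{y_s}$ [Nua06, Chapter 2]. Gaussian integration by parts gives

$$
\int_0^1\mathbb E_{y_0}\operatorname{tr}(J_{T,s}P_{y_s})\,ds=\frac{\mathbb E_{y_0}\langle y_T,B_1\rangle}{\sigma N}\le\frac1{\sigma\sqrt N}=\sqrt\beta. \tag{4.3}
$$

Let $\tilde J$ solve $\partial_t\tilde J=\big(\nabla^2h(y_t)-ph(y_t)-\frac1{2\beta}\big)\tilde J$ with $\tilde J_{s,s}=I$. The matrices $A$ and $\nabla^2h-ph\,I$ agree as forms on the tangent space, so their difference has rank at most $2$. The drift matrices of $J$ and $\tilde J$ therefore differ by at most $K_\beta$ in Frobenius norm. The noise in $J$ has quadratic variation rate at most $4\sigma^2\|J\|_F^2$, whose expectation is bounded in $N$.

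By Grönwall's inequality, $\mathbb E_{y_0}\|J_{T,s}-\tilde J_{T,s}\|_F^2$ is bounded in $N$. So in (4.3) we may replace $J_{T,s}P_{y_s}$ by $\tilde J_{T,s}$, at a cost of $O(N^{-1/2})$.

Now factor the scalar part out of $\tilde J_{T,s}$ and expand the rest as a time-ordered series in $\nabla^2h(y_t)$. Its $n$-th term has norm at most $(CT)^n/n!$. Lemma 4.1 applies to each term, simultaneously for all paths, and gives the claim. ∎

*Proof of Theorem 1.6 for $a>1$.* Let $T=a\log\beta/(2\lambda)$, and fix $\delta>0$ with $a(\lambda-\delta)>\lambda$. Choose $\eta$ small and $\ell$ large so that the right side of (4.2) is at least $e^{(pE_\infty-\delta)\ell}$.

Let $W_t=y_t-y_0-\int_0^t\nabla g(y_s)\,ds$. By (1.3) and (1.4), for large $\beta$,

$$
\mathbb E_{y_0}\sup_{t\le T}|W_t|^2\le KT/\beta,\qquad\mathbb E_{y_0}G_T\le K .
$$

So the event $\mathcal A=\{\sup_{t\le T}|W_t|\le\eta/4,\ G_T\le\sqrt T\}$ has probability $1-o_\beta(1)$, uniformly in $N$ and $y_0$.

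Divide $[1,T]$ into windows of length $\ell$ and a remainder. On $\mathcal A$, all but $K\sqrt T$ windows dissipate at most $\eta^2/(4\ell)$. In each such window the path has diameter at most $\eta$, so (4.2) applies. By (4.1),

$$
S(s,T)\ge e^{(pE_\infty-\delta)T-K\sqrt T}\qquad\text{for all }s\le1 .
$$

On $\{\tau_E>T\}$ we also have $h(y_t)\le E$ for $t\le T$. The integrand in Lemma 4.2 is non-negative, so

$$
\mathbb P_{y_0}\big(\mathcal A\cap\{\tau_E>T\}\big)\le\sqrt\beta\,e^{-(\lambda-\delta)T+K\sqrt T}+o_N(1).
$$

The first term tends to zero as $\beta\to\infty$, by the choice of $\delta$. ∎

### 4.2 A Slow Initialization

We start from a saddle point whose Hessian has no outlying eigenvalue.

**Lemma 4.3.** *Let $p\ge3$ and $|E'|<E_\infty$. Then, in probability as $N\to\infty$,*

$$
Y:=\min_{y\in\mathbb S}\Big\{|h(y)-E'|+|\nabla_{\rm sp}h(y)|+\big(\lambda_1(\nabla^2_{\rm sp}h(y))-p(E_\infty-E')\big)_+\Big\}\to0 .
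$$

*Proof.* Let $\eta$ be small, and let $\mathcal N$ count the critical points with $h\in I=(E'-\eta,E'+\eta)$. We use two known results.

First, by the Kac–Rice computation of [ABČ13], $\mathbb E\mathcal N=\exp(N\sup_I\Sigma+o(N))$, where

$$
\Sigma(u)=\tfrac12\log(p-1)-\tfrac{p-2}{4(p-1)}u^2>0\qquad\text{for }|u|\le E_\infty .
$$

Second, by [Sub17, Theorem 5], the expected number of pairs of such points with overlap in $(-1,1)$ is at most $\exp(N\sup\Psi+o(N))$. The supremum is over $|r|<1$ and $u_1,u_2\in I$, and

$$
\Psi(r,u_1,u_2)=\log(p-1)+\frac12\log\frac{1-r^2}{1-r^{2p-2}}+\frac{p(u_1^2+u_2^2)}{4(p-1)}-\mathsf q_r(u_1,u_2).
$$

Here $\mathsf q_r$ is a positive definite quadratic form, symmetric in its two arguments. By [Sub17, Lemma 7], $\Psi(r,u,u)\le\Psi(0,u,u)=2\Sigma(u)$ whenever $\Sigma(u)>0$.

Replacing $u_1,u_2$ by their mean decreases $\mathsf q_r$, so $\sup\Psi\le2\sup_I\Sigma+K\eta$. Pairs with overlap $\pm1$ contribute at most $2\mathbb E\mathcal N$. Hence $\mathbb E\mathcal N^2\le e^{K\eta N}(\mathbb E\mathcal N)^2$ for large $N$.

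Let $\mathcal N'$ count those of the points that also satisfy $\lambda_1\le p(E_\infty-h)+\eta$. In the Kac–Rice formula, the Hessian is a GOE matrix with limiting edge $pE_\infty$, shifted by $-ph$. Its top eigenvalue exceeds the shifted edge by $\eta$ with exponentially small probability. Its absolute determinant has second moment at most $e^{o(N)}$ times its squared mean. By Cauchy–Schwarz, $\mathbb E\mathcal N'=(1-o(1))\mathbb E\mathcal N$. The second moment method now gives

$$
\mathbb P[Y\le K\eta]\ge\mathbb P[\mathcal N'>0]\ge e^{-K\eta N}.
$$

The variable $Y$ is a $KN^{-1/2}$-Lipschitz function of $\mathbf G$. By Gaussian concentration, $Y\le K\sqrt\eta$ with probability tending to one. Since $\eta$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 1.6 for $a<1$.* Fix $\lambda'\in(\lambda,\lambda/a)$, and then $E'\in(-E_\infty,E)$ with $p(E_\infty-E')<\lambda'$. With probability tending to one, Lemma 4.3 gives $Y\le1/\beta$. Start the dynamics at a minimizer $y_0$, and put $\Delta_t=y_t-y_0$.

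The normal component of $\Delta_t$ at $y_0$ has size $|\Delta_t|^2/2$. So Taylor expansion gives

$$
\langle\Delta_t,\nabla g(y_t)\rangle\le|\Delta_t|/\beta+\big(p(E_\infty-E')+\beta^{-1}+K|\Delta_t|\big)|\Delta_t|^2 .
$$

Choose $r\in(0,1)$ small, independently of $\beta$. For large $\beta$ and until $|\Delta_t|$ reaches $r$, we have $h(y_t)<E$, and the drift of $|\Delta_t|^2$ is at most $2\lambda'|\Delta_t|^2+3/\beta$. Therefore

$$
e^{-2\lambda't}\Big(|\Delta_t|^2+\frac3{2\lambda'\beta}\Big),
$$

stopped at that time, is a supermartingale. With $T=a\log\beta/(2\lambda)$, optional stopping gives

$$
\mathbb P_{y_0}(\tau_E\le T)\le\frac{3e^{2\lambda'T}}{2\lambda'\beta r^2}=K\beta^{a\lambda'/\lambda-1}.
$$

This tends to zero as $\beta\to\infty$. ∎
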